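# Faster Non-Asymptotic Rates for Non-Linear TDC without the Non-Singularity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference learning with gradient correction (TDC) evaluates a policy by descending the mean-square projected Bellman error (MSPBE). For smooth non-linear approximators, Wang, Zou and Zhou (2021) bounded its squared gradient norm by $O(\log T/\sqrt T)$ after $T$ Markovian samples. They assumed that the covariance of the value gradients is uniformly non-singular, which fails for standard neural networks. We remove this assumption and improve the rate at the same time. Our objective is the MSPBE with its auxiliary weight restricted to a ball, and it equals the MSPBE in their setting. For mixing time $\tau$, a one-pass least-squares variant of TDC attains the rate $O((\tau/T)^{4/7})$ with no condition on the covariance. The exponent tends to $2/3$ for smoother approximators and equals $2/3$ under the original assumptions. If samples can be stored, the rate is $O(\tau\log^2T/T)$, again with no condition on the covariance. We also prove that a bounded auxiliary weight makes the MSPBE smooth, even where the covariance changes rank. This extends the guarantee for unmodified TDC to singular problems, and our analysis removes its logarithmic factor in the non-singular case.

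## 1 Introduction

Policy evaluation is the task of estimating the value function of a fixed policy from observed transitions. Plain temporal-difference (TD) learning can diverge when the data are off-policy or the approximator is non-linear. Gradient TD methods avoid this by descending the MSPBE. Bhatnagar et al. (2009) defined them for a smooth approximator $V_\theta$, and Wang, Zou and Zhou (2021), henceforth WZZ, proved the rate $O(\log T/\sqrt T)$ for off-policy non-linear TDC along one trajectory.

These analyses require $A_\theta=\mathbb E[\nabla V_\theta\nabla V_\theta^\top]$ to be non-singular at every parameter. However, $A_\theta$ is singular whenever there are more parameters than states. It is also singular whenever two units in the last hidden layer of a network have the same incoming weights. Without non-singularity, the fast time-scale need not contract, its limit need not be unique, and the MSPBE can be discontinuous.

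We show that faster rates are possible without this assumption. The table gives the order of the squared stationarity measure after $T$ samples.

| Result | Data | Non-singular $A_\theta$ | Possibly singular $A_\theta$ |
|---|---|---|---|
| WZZ (TDC) | Markov, one pass | $\log T/\sqrt T$ | – |
| Qiu et al. (2020) | i.i.d., one pass | $T^{-2/3}$ | – |
| Zhang and Xiao (2021), general purpose | i.i.d., one pass | – | $T^{-2/5}$ |
| Zhang et al. (2022), general purpose | i.i.d., stored | $\tilde O(T^{-1})$ | $\tilde O(T^{-1/2})$ |
| **Theorem 1** | Markov, one pass | $(\tau/T)^{2/3}$ | $(\tau/T)^{4/7}$ |
| **Theorem 2** | Markov, stored | $\tilde O(\tau/T)$ | $\tilde O(\tau/T)$ |
| **Theorem 3** (TDC) | Markov, one pass | $(\tau/T)^{1/2}$ | $(\tau/T)^{1/3}$, under Assumption 4 |

### 1.1 Challenges and Contributions

**Descent without a unique fast limit.** The objective may have kinks. General-purpose methods then estimate it to accuracy $\alpha^2$ before taking a step of length $\alpha$, at a cost of $\alpha^{-4}$ samples. We show that accuracy $\alpha$ suffices when it is measured relative to the seminorm defined by $A_\theta$. The sampling noise is small in the directions where this seminorm degenerates, so $O(\tau\alpha^{-2})$ samples provide that accuracy.

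**Variance reduction with a moving null space.** The degenerate directions change with $\theta$, so an estimate soon loses its relative accuracy. We therefore apply recursive variance reduction to Taylor polynomials. The estimate then follows these directions over many steps.

**Smoothness without a spectral gap.** We prove that the MSPBE has a Lipschitz gradient whenever the auxiliary weight is bounded. The constant involves no lower bound on any eigenvalue of $A_\theta$.

### 1.2 Related Work

**Non-linear gradient TD.** Xu and Liang (2021) and Zeng and Doan (2024) obtain $\tilde O(T^{-1/2})$ for variants of TDC. Wai et al. (2019) use the saddle-point form of the non-linear MSPBE, and Qiu et al. (2020) combine it with variance reduction to reach $T^{-2/3}$ for i.i.d. data. All these works assume non-singularity. Na and Lee (2026) study singular problems for linear approximation. Neural TD analyses such as Cai et al. (2019) concern wide networks near initialization.

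**Minimax and composite optimization.** Our objective is a non-convex–concave minimax value, and also a convex function of an expectation. General results for these classes give the third and fourth rows of the table. The closest algorithm is the variance-reduced prox-linear method of Zhang and Xiao (2021). They use a first-order correction for finite sums, and report being unable to combine it with a recursive estimator. Our estimator combines such a correction with the recursion of Nguyen et al. (2017) and Fang et al. (2018). Peng (2026) studies variance reduction under Markovian sampling for minimization problems.

**Borrowed techniques.** The stationarity measure is that of Davis and Drusvyatskiy (2019). Minimizing a linearized composite model over a ball is a classical trust-region step (see Cartis et al., 2011). Comparing noise with curvature is the usual source of fast rates in least squares (Bartlett et al., 2005). The analysis of TDC freezes the comparator over windows, as in Lin et al. (2020), and treats Markovian bias with the Poisson equation (Benveniste et al., 1990). Like WZZ, it bounds the tracking error in terms of the gradient.

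## 2 Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with reward $r$ and discount factor $\gamma\in[0,1]$. We evaluate a policy $\pi$ from transitions $O_t=(s_t,a_t,s_t')$ generated by a behavior policy $\pi_b$. Let $\mu$ be the stationary law of a transition and let $\rho=\pi(a|s)/\pi_b(a|s)$. In the Markovian setting, $s_{t+1}=s_t'$ and the initial law is arbitrary. In the i.i.d. setting, the $O_t$ are independent draws from $\mu$. In both settings $(O_t)$ is a Markov chain, whose kernel we denote by $P$.

### 2.2 Function Approximation

The approximator $V_\theta$ is indexed by a closed convex set $\Theta\subseteq\mathbb R^N$. For $O=(s,a,s')$, write
$$\phi_\theta=\nabla V_\theta(s),\qquad \phi'_\theta=\nabla V_\theta(s'),\qquad \delta_\theta=r(s,a,s')+\gamma V_\theta(s')-V_\theta(s),$$
$$A_\theta=\mathbb E_\mu[\phi_\theta\phi_\theta^\top],\qquad b_\theta=\mathbb E_\mu[\rho\delta_\theta\phi_\theta],\qquad \|v\|_\theta=(v^\top A_\theta v)^{1/2}.$$
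If $A_\theta v=0$, then $\phi_\theta^\top v=0$ almost surely. Hence $b_\theta$ lies in the range of $A_\theta$, and $\omega(\theta)=A_\theta^+b_\theta$ solves $A_\theta\omega=b_\theta$.

## 3 TDC with Non-Linear Function Approximation

Define
$$\ell(\theta,\omega;O)=2\rho\delta_\theta\,\phi_\theta^\top\omega-(\phi_\theta^\top\omega)^2,\qquad \mathcal L(\theta,\omega)=\mathbb E_\mu\ell=2b_\theta^\top\omega-\|\omega\|_\theta^2.$$
The MSPBE is $J(\theta)=b_\theta^\top A_\theta^+b_\theta=\max_\omega\mathcal L(\theta,\omega)$. Fix $R\ge1$ and let $\mathbb B=\{\omega:\|\omega\|\le R\}$. The algorithm analyzed by WZZ is the following.

> **Algorithm 1 (non-linear off-policy TDC).** Start from $\theta_0\in\mathbb R^N$ and $\omega_0\in\mathbb B$. Iterate
> $$\omega_{t+1}=\Pi_{\mathbb B}\big(\omega_t+\beta H(\theta_t,\omega_t;O_t)\big),\qquad \theta_{t+1}=\theta_t+\alpha G(\theta_t,\omega_t;O_t),$$
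> where
> $$H=(\rho\delta_\theta-\phi_\theta^\top\omega)\phi_\theta,\qquad G=\rho\delta_\theta\phi_\theta-\gamma\rho\phi'_\theta\phi_\theta^\top\omega-(\rho\delta_\theta-\phi_\theta^\top\omega)\nabla^2V_\theta(s)\omega.$$
> Output $\theta_W$, with $W$ uniform on $\{0,\dots,T-1\}$.

In general $J$ is discontinuous. With one state, zero reward, $\gamma=0$ and $V_\theta=\cos\theta$, it equals $\cos^2\theta$ where $\sin\theta\ne0$ and vanishes elsewhere. We therefore put the ball of Algorithm 1 into the objective:
$$J_R(\theta)=\max_{\omega\in\mathbb B}\mathcal L(\theta,\omega).$$
We have $J_R(\theta)=J(\theta)$ whenever $\|\omega(\theta)\|\le R$. Both functions vanish exactly at the TD fixed points, where $b_\theta=0$.

Our second algorithm replaces the fast recursion by a maximization over a running model. Let $\mathcal T_k\ell(\theta,\omega;O)$ be the Taylor polynomial of degree $p$ of $\ell$ in $\theta$, centered at $\theta_k$.

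> **Algorithm 2 (least-squares TDC).** Input: $\theta_0\in\Theta$, a radius $\alpha$, and integers $p,Q,m,K$. For $k=0,\dots,K-1$:
>
> 1. If $Q$ divides $k$, let $M_k$ be the average of $\mathcal T_k\ell$ over the next $Qm$ transitions. Otherwise, let $M_k$ be $M_{k-1}$ plus the average of $\mathcal T_k\ell-\mathcal T_{k-1}\ell$ over the next $m$ transitions.
> 2. Define $\hat J_k(\theta)=\max_{\omega\in\mathbb B}\{M_k(\theta_k,\omega)+\nabla_\theta M_k(\theta_k,\omega)^\top(\theta-\theta_k)\}$.
> 3. Let $\theta_{k+1}$ minimize $\hat J_k$ over $D_k=\{\theta\in\Theta:\|\theta-\theta_k\|\le\alpha\}$. Set $\Delta_k=\hat J_k(\theta_k)-\hat J_k(\theta_{k+1})$.
>
> Output $\theta_W$, where $\mathbb P(W=k\mid\text{data})\propto(\Delta_k+\alpha^2)^{-2}$.

Each transition is evaluated at no more than two parameters and then discarded. The polynomial $M_k$ has $O(N^{p+2})$ coefficients, and $W$ can be drawn by reservoir sampling, so the number of stored values does not grow with $T$. Line 3 is a convex problem that uses no further data.

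### 3.1 Non-asymptotic Error Bounds

Fix an integer $p\ge1$ and a constant $B\ge1$.

**Assumption 1 (Smoothness).** For every $s$, the function $V_\theta(s)$ is $C^{p+1}$ near $\Theta$. On $\Theta$, its derivatives of orders $0,\dots,p+1$ are bounded by $B$, and the last of them is $B$-Lipschitz.

**Assumption 2 (Bounded data).** $|r|\le B$ and $\rho\le B$.

**Assumption 3 (Mixing).** For some integer $\tau\ge1$, $\sup_o d_{TV}(P^\tau(o,\cdot),\mu)\le1/8$.

With $p=1$ and $\Theta=\mathbb R^N$, these are the hypotheses of WZZ with non-singularity deleted. For i.i.d. data, $\tau=1$. Assumption 1 holds for every $p$ for a network with smooth activations, bounded inputs and bounded $\Theta$.

Let $\lambda\in[0,1]$ satisfy $A_\theta\succeq\lambda I$ on $\Theta$. **The value $\lambda=0$ is allowed**, with $1/0=\infty$. The letter $C$ denotes constants that depend only on $p,N,B,R$, polynomially in the last three. They do not depend on $\lambda$, $\tau$ or $T$.

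Fix $L\in[1,C]$ such that $\nabla_\theta\ell(\cdot,\omega;O)$ is $L$-Lipschitz for all $\omega\in\mathbb B$ and all $O$. Then $J_R+\frac L2\|\cdot\|^2$ is convex. We measure stationarity by the gradient of the Moreau envelope,
$$\mathcal G(\theta)=2L(\theta-\theta^+),\qquad \theta^+=\operatorname*{argmin}_{\vartheta\in\Theta}\{J_R(\vartheta)+L\|\vartheta-\theta\|^2\}.$$
The next assumption is used only for statements about $\nabla J$ itself.

**Assumption 4 (Bounded auxiliary weight).** $\Theta=\mathbb R^N$, and $\|\omega(\theta)\|\le R$ for all $\theta$.

Under this assumption, Lemma 1 shows that $J$ has a $C$-Lipschitz gradient.

**Theorem 1 (One pass).** *Let Assumptions 1–3 hold and let $T\ge18\tau$. With the parameters of Appendix B.3, Algorithm 2 uses at most $T$ transitions and satisfies*
$$\mathbb E\|\mathcal G(\theta_W)\|^2\le C\min\left\{\Big(\frac\tau T\Big)^{\frac{2p+2}{3p+4}},\ \lambda^{-\frac1{3p+3}}\Big(\frac\tau T\Big)^{\frac23}\right\}.$$
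*For $p=1$, the first term is $(\tau/T)^{4/7}$. If Assumption 4 also holds, the same bound holds for $\mathbb E\|\nabla J(\theta_W)\|^2$.*

**Theorem 2 (Stored samples).** *Let Assumptions 1–3 hold with $p=1$. Suppose $T\ge3$ and $\alpha:=\sqrt{\tau/T}\log T\le1$. Run Algorithm 2 with $K=\lceil\alpha^{-2}\rceil$, taking every $M_k$ to be the average of $\mathcal T_k\ell$ over the same $T$ consecutive transitions. Then*
$$\mathbb E\|\mathcal G(\theta_W)\|^2\le C\,\frac{\tau\log^2T}{T}.$$
*If Assumption 4 also holds, the same bound holds for $\mathbb E\|\nabla J(\theta_W)\|^2$.*

**Theorem 3 (Unmodified TDC).** *Let Assumptions 1–4 hold with $p=1$. There is $c_0\ge1/C$ such that, for $0<\beta\le1/\tau$ and $0<\alpha\le c_0\beta\max\{\lambda,\tau\beta\}$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla J(\theta_W)\|^2\le C\Big(\frac1{\alpha T}+\tau\beta\Big).$$
*For $T\ge\tau$, suitable step-sizes give the bound $C\min\{(\tau/T)^{1/3},(\tau/(\lambda T))^{1/2}\}$.*

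**Corollary 1.** *Under the hypotheses of WZZ, $\mathbb E\|\nabla J(\theta_W)\|^2$ is $O((\tau/T)^{2/3})$ for Algorithm 2 and $O(\sqrt{\tau/T})$ for Algorithm 1.*

Indeed, $\lambda>0$ gives Assumption 4 for any $R\ge\sup_\theta\|b_\theta\|/\lambda$. It also gives $N\le B^2/\lambda$, by taking the trace of $A_\theta$. Thus the constants depend only on quantities that already appear in WZZ.

**Remark 1.** Assumption 4 is strictly weaker than uniform non-singularity. It survives the addition of unused parameters, and it allows eigenvalues to tend to zero. For example, take two equally likely states with rewards $1$ and $0$, $\gamma=0$, $\rho=1$, and $V_\theta=(\tanh\theta,\operatorname{sech}\theta)$. Then $A_\theta=b_\theta=\frac12\operatorname{sech}^2\theta$, so $\omega(\theta)=1$ and $\inf_\theta A_\theta=0$.

**Remark 2.** The power of $T$ in Theorem 2 is optimal. Let the states be i.i.d. Bernoulli with unknown mean $q$, and take $r=s'$, $\gamma=0$, $\rho=1$, $V_\theta\equiv\theta$ and $\Theta=[0,1]$. Then $J_R(\theta)=(\theta-q)^2$ and $|\mathcal G(\theta)|\ge|\theta-q|$. Every method therefore has worst-case error $\Omega(1/T)$.

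## 4 Proof Sketch

We outline the proof of Theorem 1. The appendix contains complete proofs of all three theorems. Let
$$\Gamma(\theta)=J_R(\theta)-\min\{J_R(\vartheta):\vartheta\in\Theta,\ \|\vartheta-\theta\|\le\alpha\}.$$

**Step 1.** We define a model error $y_k$ relative to the seminorm $\|\cdot\|_{\theta_k}$. Parameters that nearly minimize $J_R$ on $D_k$ have maximizing weights that are close in this seminorm. The error of $\hat J_k$ is therefore nearly constant on those parameters, and $\theta_{k+1}$ is optimal on $D_k$ up to $Cy_k^2$.

**Step 2.** Telescoping bounds the average of $\Gamma(\theta_k)$. The output weights turn this into a bound on $\mathbb E\Gamma(\theta_W)^2$. If $y_k$ is of order $\alpha$ and $K\ge\alpha^{-2}$, we obtain $\mathbb E\|\mathcal G(\theta_W)\|^2\le C\alpha^2$.

**Step 3.** Within an epoch of $Q$ steps, the parameter moves by at most $h\approx Q\alpha$. The Taylor polynomial predicts $\phi_\theta$ to accuracy $h^{p+1}$ over this distance. If $h^{p+1}=\max\{\alpha,\sqrt\lambda\}$, then $O(\tau\alpha^{-2})$ transitions keep $y_k$ of order $\alpha$ throughout the epoch.

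**Step 4.** There are $O(1/(h\alpha))$ epochs, so the total number of transitions is $O(\tau/(h\alpha^3))$. Solving for $\alpha$ gives the theorem.

## 5 Conclusion

Non-singularity is not needed for finite-time guarantees in non-linear gradient TD learning. Without it, one pass over a trajectory still gives a rate polynomially faster than $1/\sqrt T$, and stored samples give the optimal power of $T$.

**Limitations.** We do not prove that the exponents $4/7$ and $1/3$ are optimal. When Assumption 4 fails, the guarantees concern $J_R$ rather than $J$. Algorithm 2 uses more arithmetic per sample than TDC, and we assume its subproblems are solved exactly. The tuning requires an upper bound on the mixing time.

# Appendix

We use the following facts throughout. The function $\ell$ is a quadratic polynomial in $\omega$. Its coefficients, and their $\theta$-derivatives up to order $p$, are bounded by $C$ and are $C$-Lipschitz. In particular, $0\le J_R\le C$. Since $\|v\|_\theta$ is the $L^2(\mu)$ norm of $\phi_\theta^\top v$,
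$$\big|\|v\|_\theta-\|v\|_{\theta'}\big|\le C\|\theta-\theta'\|\,\|v\|.\tag{1}$$

## A Useful Lemmas

### A.1 Smoothness of $J(\theta)$

**Lemma 1.** *Under Assumptions 1, 2 and 4, $J$ is differentiable and $\nabla J(\theta)=\nabla_\theta\mathcal L(\theta,\omega(\theta))$. For all $\theta,\theta'$ and all $\omega\in\mathbb B$:*

*(a) $\|\omega(\theta')-\omega(\theta)\|_{\theta'}\le C\|\theta'-\theta\|$;*

*(b) $\|\nabla_\theta\mathcal L(\theta,\omega)-\nabla J(\theta)\|\le C\|\omega-\omega(\theta)\|_\theta$;*

*(c) $\|\nabla J(\theta')-\nabla J(\theta)\|\le C\|\theta'-\theta\|$.*

*Proof.* Fix $\theta$ and a unit vector $e$, and write $A=A_\theta$. For $t>0$, put
$$\theta'=\theta+te,\qquad u=\omega(\theta')-\omega(\theta),\qquad w=\|u\|_{\theta'}.$$
Then $\|u\|\le2R$. The map $\vartheta\mapsto b_\vartheta-A_\vartheta\omega(\theta)$ vanishes at $\theta$, equals $A_{\theta'}u$ at $\theta'$, and has a $C$-Lipschitz derivative. Let $q$ be its derivative at $\theta$ in the direction $e$. Then
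$$\|A_{\theta'}u-tq\|\le Ct^2.\tag{2}$$

For $\nu>0$, let $\kappa_\nu=(q^\top(A+\nu^2I)^{-1}q)^{1/2}$. By Cauchy–Schwarz, $|q^\top u|\le\kappa_\nu(\|u\|_\theta+\nu\|u\|)$. Pairing (2) with $u$ and using (1) gives $w^2\le t\kappa_\nu(w+Ct+C\nu)+Ct^2$. Hence, for all $t,\nu>0$,
$$w^2\le C\big(t^2(1+\kappa_\nu)^2+t\nu\kappa_\nu\big).\tag{3}$$

Choose $t=\nu/\sqrt{1+\kappa_\nu}$. Then $t\le\nu$, and (3) gives $tw\le C\nu^2$. Define $\Phi,\Phi':\mathbb R^N\to L^2(\mu)$ by $\Phi v=\phi_\theta^\top v$ and $\Phi'v=\phi_{\theta'}^\top v$. Their difference $\Psi=\Phi'-\Phi$ has norm at most $Ct$, and
$$A_{\theta'}u=Au+\Phi^*\Psi u+\Psi^*\Phi'u.$$
Since $A=\Phi^*\Phi$, we have $\|(A+\nu^2I)^{-1}\Phi^*\|\le1/(2\nu)$. Applying $(A+\nu^2I)^{-1}$ in (2) therefore gives
$$t\|(A+\nu^2I)^{-1}q\|\le2R+\frac{Ct}\nu+\frac{Ctw}{\nu^2}+\frac{Ct^2}{\nu^2}\le C.$$
Let $\lambda_i$ be the eigenvalues of $A$, and let $q_i$ be the coordinates of $q$ in an orthonormal eigenbasis. Squaring the last bound gives
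$$\sum_{i=1}^N\frac{\nu^2q_i^2}{(\lambda_i+\nu^2)^2}\le C(1+\kappa_\nu)\qquad\text{for every }\nu>0.\tag{4}$$

If $\lambda_i=0$, then (4) gives $q_i^2\le C(\nu^2+\nu\|q\|)$ for every $\nu$, so $q_i=0$. Thus $\kappa_\nu\le\kappa$, where $\kappa^2=\sum_{\lambda_i>0}q_i^2/\lambda_i<\infty$. If $\lambda_i>0$, taking $\nu^2=\lambda_i$ in (4) gives $q_i^2/\lambda_i\le4C(1+\kappa)$. Summing over $i$ gives $\kappa^2\le4CN(1+\kappa)$, so $\kappa\le C$. Consequently,
$$|q^\top v|\le C\|v\|_\theta\qquad\text{for all }v.\tag{5}$$

Now let $t$ be arbitrary and send $\nu\to0$ in (3). This proves (a). Since $J(\theta')-\mathcal L(\theta',\omega(\theta))=w^2\le Ct^2$, the function $J$ is differentiable with the stated gradient.

For (b), put $v=\omega-\omega(\theta)$. Direct differentiation gives
$$e^\top\big(\nabla_\theta\mathcal L(\theta,\omega)-\nabla J(\theta)\big)=2q^\top v-2\mathbb E_\mu\big[(\phi_\theta^\top v)\,e^\top\nabla^2V_\theta(s)v\big].$$
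Both terms are at most $C\|v\|_\theta$ in absolute value, by (5) and Cauchy–Schwarz.

Finally, (a) and (b) give $\|\nabla_\theta\mathcal L(\theta',\omega(\theta))-\nabla J(\theta')\|\le C\|\theta'-\theta\|$. The $L$-smoothness of $\mathcal L(\cdot,\omega(\theta))$ then gives (c). ∎

### A.2 Sums along the Markov Chain

For a bounded vector-valued function $f$, let $\|f\|_2$ be its $L^2(\mu)$ norm and $\|f\|_\infty$ its supremum norm. The operator $P^\tau-\mathbb E_\mu$ has norm at most $1/4$ on bounded functions and at most $2$ on $L^1(\mu)$. By Riesz–Thorin interpolation, its norm on $L^2(\mu)$ is at most $2^{-1/2}$. Since $P$ is a contraction in these norms, $\mathbb E_\mu f=0$ implies
$$\sum_{i\ge0}\|P^if\|_2\le4\tau\|f\|_2,\qquad \sum_{i\ge0}\|P^if\|_\infty\le4\tau\|f\|_\infty.\tag{6}$$

**Lemma 2.** *Let $S_n=\sum_{t=1}^n(f(O_t)-\mathbb E_\mu f)$ and $v=\sqrt{n\tau}\|f\|_2+\tau\|f\|_\infty$. For every initial law and every integer $j\ge1$,*
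$$\|\mathbb ES_n\|\le8\tau\|f\|_\infty,\qquad \mathbb P(\|S_n\|>60jv)\le3^{-j}.$$
*In particular, $\|S_n\|_{L^8}\le Cv$.*

*Proof.* The first bound follows from (6). For the second, center $f$, which at most doubles $v$. Put $u(o)=\|f(o)\|\sum_{i\ge0}\|P^if(o)\|$. By (6), $\mathbb E_\mu u\le4\tau\|f\|_2^2$ and $\|u\|_\infty\le4\tau\|f\|_\infty^2$. For $k\le n$, expand the square and apply (6) to $u-\mathbb E_\mu u$:
$$\mathbb E\|S_k\|^2\le2\sum_{t=1}^k\mathbb Eu(O_t)\le8n\tau\|f\|_2^2+32\tau^2\|f\|_\infty^2\le a^2,\qquad a:=6v.$$
This holds for every initial law.

Let $\varsigma$ be the first $k$ with $\|S_k\|>4a$. Chebyshev's inequality and the strong Markov property give
$$\tfrac34\mathbb P(\varsigma\le n)\le\mathbb P(\|S_n\|>2a)\le\tfrac14.$$
Also $\|S_\varsigma\|\le5a$. Restart the sum after each such crossing. The event $\|S_n\|>5ja$ requires at least $j$ crossings, so its probability is at most $3^{-j}$. ∎

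**Lemma 3.** *Let $x_t$ be determined by $O_0,\dots,O_{t-1}$, with $\|x_{t+1}-x_t\|\le C\beta$. Suppose $\mathbb E_\mu F(x,O)=0$, and that $F$ is bounded by $C$ and $C$-Lipschitz in $x$ on a set containing $x_i,\dots,x_{i+n}$. Both $F$ and this set may depend on $O_0,\dots,O_{i-1}$. Then*
$$\Big|\mathbb E\sum_{t=i}^{i+n-1}F(x_t,O_t)\Big|\le C\tau(1+n\beta).$$

*Proof.* By (6), $\hat F(x,\cdot)=\sum_{j\ge0}P^jF(x,\cdot)$ is bounded by $C\tau$ and is $C\tau$-Lipschitz in $x$. Since $F=\hat F-P\hat F$,
$$\mathbb EF(x_t,O_t)=\mathbb E[\hat F(x_t,O_t)-\hat F(x_t,O_{t+1})].$$
Replacing the last $x_t$ by $x_{t+1}$ costs at most $C\tau\beta$, after which the sum telescopes. ∎

## B Non-asymptotic Analysis of Least-Squares TDC

Throughout this section, $0<\alpha\le1$. Define
$$\xi_k(\omega)=M_k(\theta_k,\omega)-\mathcal L(\theta_k,\omega),\qquad \zeta_k(\omega)=\nabla_\theta M_k(\theta_k,\omega)-\nabla_\theta\mathcal L(\theta_k,\omega).$$
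Let $y_k$ be the smallest number $y\ge\alpha$ such that, for all $\omega,\omega'\in\mathbb B$,
$$\|\zeta_k(\omega)\|\le y,\qquad|\xi_k(\omega)-\xi_k(\omega')|\le y\big(\|\omega-\omega'\|_{\theta_k}+\alpha\big).\tag{7}$$

### B.1 Analysis of One Step

**Lemma 4.** *With $\Gamma_k=\Gamma(\theta_k)$,*
$$\Gamma_k\le J_R(\theta_k)-J_R(\theta_{k+1})+Cy_k^2,\qquad|\Delta_k-\Gamma_k|\le\tfrac12\Gamma_k+Cy_k^2.$$

*Proof.* Write $y=y_k$, $\xi=\xi_k$ and $\|\cdot\|_*=\|\cdot\|_{\theta_k}$. For $\theta\in D_k$, choose a maximizer $\omega_\theta$ of $\mathcal L(\theta,\cdot)$ on $\mathbb B$. First-order optimality for this quadratic gives $\mathcal L(\theta,\omega)\le J_R(\theta)-\|\omega-\omega_\theta\|_\theta^2$ on $\mathbb B$. By (1),
$$\mathcal L(\theta,\omega)\le J_R(\theta)-\tfrac12\|\omega-\omega_\theta\|_*^2+C\alpha^2.\tag{8}$$

The expression maximized in $\hat J_k(\theta)$ differs from $\mathcal L(\theta,\omega)+\xi(\omega)$ by at most $L\alpha^2/2+y\alpha$. For a lower bound on its maximum, take $\omega=\omega_\theta$. For an upper bound, use (7), (8) and $yx-x^2/2\le y^2/2$. Together these give
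$$|\hat J_k(\theta)-J_R(\theta)-\xi(\omega_\theta)|\le Cy^2.\tag{9}$$

Let $\theta^*$ minimize $J_R$ on $D_k$, and put $g(\theta)=J_R(\theta)-J_R(\theta^*)$. Let $\bar\theta=(\theta+\theta^*)/2\in D_k$ and $\bar\omega=\omega_{\bar\theta}$. Smoothness in $\theta$ and (8) give
$$\begin{aligned}2J_R(\theta^*)\le2\mathcal L(\bar\theta,\bar\omega)&\le\mathcal L(\theta,\bar\omega)+\mathcal L(\theta^*,\bar\omega)+L\alpha^2\\&\le J_R(\theta)+J_R(\theta^*)-\tfrac12\|\bar\omega-\omega_\theta\|_*^2-\tfrac12\|\bar\omega-\omega_{\theta^*}\|_*^2+C\alpha^2.\end{aligned}$$
Hence $\|\omega_\theta-\omega_{\theta^*}\|_*^2\le4g(\theta)+C\alpha^2$. By (7) and Young's inequality,
$$|\xi(\omega_\theta)-\xi(\omega_{\theta^*})|\le\tfrac12g(\theta)+Cy^2.$$
With $c_*=J_R(\theta^*)+\xi(\omega_{\theta^*})$, inequality (9) now yields
$$|\hat J_k(\theta)-c_*-g(\theta)|\le\tfrac12g(\theta)+Cy^2\qquad(\theta\in D_k).\tag{10}$$

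Since $\hat J_k(\theta_{k+1})\le\hat J_k(\theta^*)$, inequality (10) gives $g(\theta_{k+1})\le Cy^2$. This is the first claim. It also follows that $|\hat J_k(\theta_{k+1})-c_*|\le Cy^2$. Applying (10) at $\theta_k$, where $g(\theta_k)=\Gamma_k$, gives the second claim. ∎

### B.2 Bound on the Output

**Lemma 5.** *Suppose $K\ge\alpha^{-2}$ and $\|y_k\|_{L^8}\le C\alpha$ for all $k<K$. Then $\mathbb E\|\mathcal G(\theta_W)\|^2\le C\alpha^2$. Under Assumption 4, also $\mathbb E\|\nabla J(\theta_W)\|^2\le C\alpha^2$.*

*Proof.* An overline denotes the average over $k<K$. Lemma 4 and $y_k^2\ge\alpha^2\ge1/K$ give $\overline\Delta+\alpha^2\le C\overline{y^2}$. Put $w_k=(\Delta_k+\alpha^2)^{-2}$. By Jensen's inequality, $\overline w\ge(C\overline{y^2})^{-2}$.

Lemma 4 also gives $\Gamma_k\le2\Delta_k+Cy_k^2$. Since $\Delta_k\ge0$, we get $w_k\Gamma_k^2\le Cy_k^4/\alpha^4$. Therefore
$$\mathbb E\Gamma_W^2=\mathbb E\frac{\overline{w\Gamma^2}}{\overline w}\le\frac C{\alpha^4}\mathbb E\Big[\overline{y^4}\,\big(\overline{y^2}\big)^2\Big]\le\frac C{\alpha^4}\mathbb E\,\overline{y^8}\le C\alpha^4.\tag{11}$$

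Fix $\theta$ and put $d=\|\theta-\theta^+\|$. The function $F=J_R+L\|\cdot-\theta\|^2$ is $L$-strongly convex, so $F(\theta)-F(\theta^+)\ge Ld^2/2$. If $d>\alpha$, let $\vartheta$ be the point at distance $\alpha$ from $\theta$ on the segment to $\theta^+$. Convexity gives $J_R(\vartheta)\le F(\vartheta)\le J_R(\theta)-\alpha Ld/2$. Including the case $d\le\alpha$, we obtain
$$\|\mathcal G(\theta)\|\le2L\alpha+4\Gamma(\theta)/\alpha.$$

Under Assumption 4, $J=J_R$. A step of length $\alpha$ against the gradient, together with Lemma 1(c), gives $\|\nabla J(\theta)\|\le C\alpha+\Gamma(\theta)/\alpha$. Both claims now follow from (11). ∎

### B.3 Choice of Parameters

For Theorem 1, set
$$\alpha=\min\left\{\Big(\frac{18\tau}T\Big)^{\frac{p+1}{3p+4}},\ \lambda^{-\frac1{6p+6}}\Big(\frac{18\tau}T\Big)^{\frac13}\right\},\qquad\sigma=\max\{\alpha,\sqrt\lambda\},\qquad h=\sigma^{\frac1{p+1}},$$
$$Q=\Big\lceil\frac h\alpha\Big\rceil,\qquad m=\Big\lceil\frac\tau{Q\alpha^2}\Big\rceil,\qquad K=Q\Big\lceil\frac1{Q\alpha^2}\Big\rceil.$$
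Then $\alpha\le\sigma\le h\le1$, $h\le Q\alpha\le2h$ and $K\ge\alpha^{-2}$. Moreover,
$$\frac\tau{Qm}\le\alpha^2,\qquad\frac{Q\tau}m\le4h^2.\tag{12}$$
Considering the two possible values of $\sigma$ shows that
$$\sigma\|v\|\le\|v\|_\theta+2R\alpha\qquad(\theta\in\Theta,\ \|v\|\le2R).\tag{13}$$

We have $Q\alpha^2\le2$, and $\lceil x\rceil\le3x$ for $x\ge1/2$. Thus each epoch uses at most $2Qm\le6\tau/\alpha^2$ transitions, and there are at most $3/(h\alpha)$ epochs. The total is at most $18\tau/(h\alpha^3)$. This is at most $T$ whichever term defines $\alpha$, because $h\ge\alpha^{1/(p+1)}$ and $h\ge\lambda^{1/(2p+2)}$.

### B.4 Model Error Analysis

**Lemma 6.** *With these parameters, $\|y_k\|_{L^8}\le C\alpha$ for every $k$.*

*Proof.* Condition on the history before the epoch containing $k$, and relabel its first index as $0$. Then $k<Q$ and $\|\theta_j-\theta_0\|\le(Q-1)\alpha\le h$ for $j\le k$. Let $\hat{\mathbb E}_j$ denote the average over the batch used at step $j$. We have
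$$M_k-\mathcal T_k\mathcal L=U+\sum_{j=1}^k\eta_j,$$
where
$$U=(\hat{\mathbb E}_0-\mathbb E_\mu)\mathcal T_0\ell,\qquad\eta_j=(\hat{\mathbb E}_j-\mathbb E_\mu)(\mathcal T_j\ell-\mathcal T_{j-1}\ell).$$
The value and $\theta$-gradient of $M_k-\mathcal T_k\mathcal L$ at $\theta_k$ are $\xi_k$ and $\zeta_k$. We bound the two contributions to (7) separately. Write $v=\omega-\omega'$.

**Bound on the increments.** Express polynomials in the variables $x=(\theta-\theta_0)/h$ and $\omega$, and let $|\cdot|$ be the Euclidean norm of the coefficient vector.

Consider any $\omega$-coefficient of $\mathcal T_j\ell-\mathcal T_{j-1}\ell$. By Taylor's theorem, its $i$-th $\theta$-derivative at $\theta_j$ is at most $C\alpha^{p+1-i}$ for $i\le p$. Its $i$-th derivative at $\theta_0$ is therefore at most
$$C\sum_{l=i}^p\alpha^{p+1-l}h^{l-i}\le C\alpha h^{p-i}.$$
Thus $|\mathcal T_j\ell-\mathcal T_{j-1}\ell|\le C\alpha h^p$ for every transition.

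The points $\theta_{j-1}$ and $\theta_j$ are determined before batch $j$ is drawn. Lemma 2 applies conditionally and, since $\tau/m\le4$, gives
$$\|\eta_j\|_{L^8}\le C\alpha h^p\sqrt{\tau/m},\qquad|\mathbb E[\eta_j\mid\text{past}]|\le C\alpha h^p\tau/m.$$
Burkholder's inequality for martingale differences $d_j$ implies $\|\sum d_j\|_{L^8}\le C(\sum\|d_j\|_{L^8}^2)^{1/2}$. Apply it to the conditionally centered $\eta_j$ and add the conditional means. By (12),
$$\Big\|\sum_{j=1}^k\eta_j\Big\|_{L^8}\le C\alpha h^p\Big(\sqrt{\frac{Q\tau}m}+\frac{Q\tau}m\Big)\le C\alpha h^{p+1}=C\alpha\sigma.$$

Put $Z=|\sum_{j=1}^k\eta_j|/\sigma$, so that $\|Z\|_{L^8}\le C\alpha$. At $\theta_k$ we have $\|x\|\le1$. The increments therefore contribute at most $C\sigma Z/h\le CZ$ to $\|\zeta_k\|$. They contribute at most $C\sigma Z\|v\|$ to $|\xi_k(\omega)-\xi_k(\omega')|$, which by (13) is at most $CZ(\|v\|_{\theta_k}+\alpha)$.

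**Bound on the first batch.** Let $\psi(O)$ list all partial derivatives at $\theta_0$, of orders $0,\dots,p$, of $\rho\delta_\theta$ and of the coordinates of $\phi_\theta$. Its dimension and norm are at most $C$. Define
$$X=(\hat{\mathbb E}_0-\mathbb E_\mu)\psi\psi^\top,\qquad\Sigma=\mathbb E_\mu[\psi\psi^\top]+\alpha^2I,\qquad Y=\|\Sigma^{-1/2}X\|_F.\tag{14}$$
The function $f=\Sigma^{-1/2}\psi\psi^\top$ satisfies
$$\|f\|_2^2\le C\operatorname{tr}\big(\Sigma^{-1}\mathbb E_\mu[\psi\psi^\top]\big)\le C,\qquad\|f\|_\infty\le C/\alpha.\tag{15}$$
Lemma 2 and (12) give
$$\|Y\|_{L^8}\le C\Big(\sqrt{\frac\tau{Qm}}+\frac\tau{Qm\alpha}\Big)\le C\alpha.$$
Also $\|X\|_F\le CY$. The coefficients of $U$ in the variables $(\theta-\theta_0,\omega)$ are fixed linear functions of $X$. Since $\|\theta_k-\theta_0\|\le1$, it follows that $\|\nabla_\theta U(\theta_k,\omega)\|\le CY$.

For the second condition in (7), use the factorization
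$$\ell(\theta,\omega;O)-\ell(\theta,\omega';O)=(\phi_\theta^\top v)\big(2\rho\delta_\theta-\phi_\theta^\top(\omega+\omega')\big).$$
Expand each factor about $\theta_0$ and evaluate at $\theta_k$. For $0\le i\le p$, the terms of degree $i$ have the forms $a_i^\top\psi$ and $c_i^\top\psi$. The vectors $a_i,c_i$ depend only on $\theta_k-\theta_0$, $\omega$ and $\omega'$, and they satisfy $\|a_i\|\le Ch^i\|v\|$ and $\|c_i\|\le Ch^i$. With $a=\sum a_i$ and $c=\sum c_i$,
$$U(\theta_k,\omega)-U(\theta_k,\omega')=\sum_{i+l\le p}a_i^\top Xc_l=a^\top Xc-\sum_{i+l>p}a_i^\top Xc_l.$$
The last sum is at most $CYh^{p+1}\|v\|=CY\sigma\|v\|$ in absolute value. Taylor's theorem gives $|a^\top\psi-\phi_{\theta_k}^\top v|\le C\sigma\|v\|$ for every transition. Hence
$$|a^\top Xc|\le Y\|\Sigma^{1/2}a\|\|c\|\le CY\big(\|a^\top\psi\|_2+\alpha\|a\|\big)\le CY\big(\|v\|_{\theta_k}+\sigma\|v\|\big).\tag{16}$$
These inequalities hold simultaneously for every possible value of $\theta_k$, so its dependence on the first batch causes no difficulty. By (13), the contribution of $U$ is at most $CY(\|v\|_{\theta_k}+\alpha)$.

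We conclude that $y_k\le\alpha+C(Y+Z)$, which proves the lemma. ∎

### B.5 Proofs of Theorems 1 and 2

Theorem 1 follows from Lemmas 5 and 6 and the sample count in Appendix B.3.

For Theorem 2, all iterates lie in $\{\theta\in\Theta:\|\theta-\theta_0\|\le2/\alpha\}$. Choose a deterministic $\alpha^2$-net of this set with at most $(5/\alpha^3)^N$ points. The logarithm of its size is at most $C\log T$.

For each net point $\vartheta$, define $Y(\vartheta)$ by (14), expanding at $\vartheta$ and averaging over all $T$ transitions. Since $\alpha\ge\sqrt{\tau/T}$, Lemma 2 and (15) give
$$\mathbb P\big(Y(\vartheta)>Cj\sqrt{\tau/T}\big)\le3^{-j}.$$
By a union bound, $Y^*=\max_\vartheta Y(\vartheta)$ satisfies $\|Y^*\|_{L^8}\le C\sqrt{\tau/T}\log T=C\alpha$.

At a net point, apply the first-batch argument with zero displacement. There is no Taylor remainder, so the middle bound in (16) is at most $CY^*(\|v\|_\vartheta+\alpha)$. Thus both inequalities in (7) hold at that point with $y=CY^*$.

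Moving from the nearest net point to $\theta_k$ changes the value error, the gradient error and $\|v\|_\theta$ by at most $C\alpha^2$. Hence $y_k\le C(Y^*+\alpha)$ for every $k$, and Lemma 5 applies. ∎

## C Non-asymptotic Analysis of Unmodified TDC

We prove Theorem 3. Put
$$\varepsilon=\tau\beta,\qquad\Lambda=\max\{\lambda,\varepsilon\},\qquad n=\lceil4/(\beta\Lambda)\rceil.$$
Take $c_0\le1/5$. Then $\alpha n\le5c_0\le1$, $n\beta\ge1$, $\tau\le n$ and $\alpha\le\beta\le\varepsilon\le1$. The constants below do not depend on $c_0$ until it is fixed. If $T<n$, then $1/(\alpha T)\ge1$ and the claim follows from $\|\nabla J\|\le C$. We therefore assume $T\ge n$.

Write
$$z_t=\omega_t-\omega(\theta_t),\qquad e_t=\mathbb E\|z_t\|_{\theta_t}^2,\qquad g_t=\mathbb E\|\nabla J(\theta_t)\|^2.$$
Let $\bar G$ and $\bar H$ be the means of $G$ and $H$ under $\mu$. Since $\mathbb E[\rho\mid s]=1$, differentiation gives $\bar H=\frac12\nabla_\omega\mathcal L$ and $\bar G=\bar H-\frac12\nabla_\theta\mathcal L$. By Lemma 1(b), their values at $(\theta_t,\omega_t)$ satisfy
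$$\bar H_t=-A_{\theta_t}z_t,\qquad\big\|\bar G_t+\tfrac12\nabla J(\theta_t)\big\|\le C\|z_t\|_{\theta_t}.\tag{17}$$
Both $G$ and $H$ are bounded and Lipschitz on $\mathbb R^N\times\mathbb B$. In particular, $x_t=(\theta_t,\omega_t)$ moves by at most $C\beta$ per step, as Lemma 3 requires.

### C.1 Tracking Error Analysis

Fix a window $I=\{i,\dots,i+n-1\}$. Let $u=\omega(\theta_i)$ and $D=\max_{t\in I}\mathbb E\|\theta_t-\theta_i\|^2$. Since $u\in\mathbb B$,
$$\|\omega_{t+1}-u\|^2\le\|\omega_t-u\|^2+2\beta\langle\omega_t-u,H(x_t;O_t)\rangle+C\beta^2.$$
By (17) and Lemma 1(a),
$$2\langle\omega_t-u,\bar H_t\rangle\le-\|z_t\|_{\theta_t}^2+\|\omega(\theta_t)-u\|_{\theta_t}^2\le-\|z_t\|_{\theta_t}^2+C\|\theta_t-\theta_i\|^2.$$
Sum over $I$ and apply Lemma 3 to $\langle\omega-u,H-\bar H\rangle$. Since $\tau(1+n\beta)\le2n\varepsilon$,
$$\sum_{t\in I}e_t\le\frac{\mathbb E\|z_i\|^2}\beta+CnD+Cn\varepsilon\le\frac n4e_i+CnD+Cn\varepsilon.\tag{18}$$
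The last step uses $1/\beta\le n\Lambda/4$ and $\Lambda\|z_i\|^2\le\|z_i\|_{\theta_i}^2+4R^2\varepsilon$.

To bound $D$, expand $\|\theta_{t+1}-\theta_i\|^2$ and sum over an initial segment of $I$. Apply Lemma 3 to $\langle\theta-\theta_i,G-\bar G\rangle$, which is allowed because $\|\theta_t-\theta_i\|\le C\alpha n\le C$. This gives
$$D\le2\alpha\sqrt D\sum_{t\in I}\big(\mathbb E\|\bar G_t\|^2\big)^{1/2}+C\alpha n\varepsilon+C\alpha^2n.$$
By Young's inequality, Cauchy–Schwarz and (17),
$$nD\le Cc_0^2\sum_{t\in I}(g_t+e_t)+Cn\varepsilon.$$

Insert this bound into (18), sum over $i=0,\dots,T-n$, and divide by $n$. Every time index lies in at most $n$ windows, and all but at most $2n$ indices lie in exactly $n$. Also $e_t\le C$. With $S_e=\sum_{t<T}e_t$ and $S_g=\sum_{t<T}g_t$, we obtain
$$S_e\le\tfrac14S_e+C_1c_0^2(S_g+S_e)+C(T\varepsilon+n),\tag{19}$$
where $C_1\le C$.

### C.2 Proof of Theorem 3

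Lemma 1(c), inequality (17) and Young's inequality give
$$\mathbb EJ(\theta_{t+1})\le\mathbb EJ(\theta_t)-\frac\alpha4g_t+C\alpha e_t+\alpha\mathbb E\langle\nabla J(\theta_t),G(x_t;O_t)-\bar G_t\rangle+C\alpha^2.$$
Sum over $t<T$ and apply Lemma 3 to the inner product. Using $0\le J\le C$ and $\tau\le n\le1/\alpha$, we get
$$S_g\le C_2\big(1/\alpha+S_e+T\varepsilon\big),\tag{20}$$
where $C_2\le C$.

Choose $c_0\le1/5$ as large as possible subject to $C_1c_0^2(1+C_2)\le1/4$. Substituting (20) into (19) gives $S_e\le C(1/\alpha+T\varepsilon)$. Then (20) gives
$$\mathbb E\|\nabla J(\theta_W)\|^2=\frac{S_g}T\le C\Big(\frac1{\alpha T}+\tau\beta\Big).$$

### C.3 Choice of Step-sizes

For $T\ge\tau$, take
$$\varepsilon=\min\big\{(\tau/T)^{1/3},(\tau/(\lambda T))^{1/2}\big\},\qquad\beta=\varepsilon/\tau,\qquad\alpha=c_0\beta\Lambda.$$
Then $\varepsilon^2\Lambda\ge\tau/T$, so $1/(\alpha T)\le\varepsilon/c_0$. The bound above is therefore at most $C\varepsilon$, which completes the proof of Theorem 3. ∎
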